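# Local and superlinear convergence of diagonalized secant multiplier methods without a constraint qualification or an accurate initial matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplier methods for equality constrained optimization that take one secant step, from the convex Broyden class, for each multiplier update. Assuming that the Hessian of the augmented Lagrangian is positive definite at the solution, we prove local r-linear convergence for a class of multiplier updates that we call residual-dominated. No constraint qualification is needed, the initial matrix may be any positive definite matrix (the neighborhood depends on it), and the penalty parameter may increase subexponentially with bounded ratios. For a constant penalty parameter and a Lipschitz update that does not involve the secant matrix, our condition is also necessary for the linear estimate, and the worst-case convergence factor is that of the method with exact minimization. With the Hestenes-Powell update, convergence becomes r-superlinear when the penalty parameter tends to infinity in this way. If it grows like $k^p$, the error is at most $(Ck^{-p})^k$ for $p<1/3$, which is sharp up to the value of $C$, and at most $(C\log k/k)^{k/3}$ for $p\ge1/3$. If a skipping rule is added, these bounds need only the second order sufficiency condition in place of positive definiteness.

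## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$. Its Lagrangian and augmented Lagrangian are

$$l(x,\lambda)=f(x)+g(x)^t\lambda,\qquad L(x,\lambda,c)=l(x,\lambda)+\tfrac c2\,g(x)^tg(x).$$

The multiplier method of Hestenes [14] and Powell [18] minimizes $L$ in $x$ between changes of $\lambda$. Tapia's diagonalized multiplier method (DMM) [20] replaces the minimization by a single quasi-Newton step. We consider the following form of it, in which the penalty parameter may vary.

Given $x_0$, $\lambda_0$, a symmetric positive definite $B_0$ and a sequence $\{c_k\}$, for $k=0,1,\dots$ let

$$\lambda_{k+1}=U(x_k,\lambda_k,B_k,c_k), \tag{1.2}$$

$$B_ks_k=-\nabla_xL(x_k,\lambda_{k+1},c_{k+1}),\qquad x_{k+1}=x_k+s_k, \tag{1.3}$$

$$y_k=\nabla_xL(x_{k+1},\lambda_{k+1},c_{k+1})-\nabla_xL(x_k,\lambda_{k+1},c_{k+1}), \tag{1.4}$$

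$$B_{k+1}=(1-\tau_k)\,\mathrm{BFGS}_k(B_k)+\tau_k\,\mathrm{DFP}_k(B_k),\qquad \tau_k\in[0,1]. \tag{1.5}$$

Here $\mathrm{BFGS}_k$ and $\mathrm{DFP}_k$ are the usual updates with the pair $(s_k,y_k)$, and both leave the matrix unchanged if $s_k=0$. The standard choices for the multiplier update $U$, with all functions evaluated at $x$, are

$$U=\lambda+cg, \tag{1.6}$$

$$U=-(\nabla g^t\nabla g)^{-1}\nabla g^t\nabla f, \tag{1.7}$$

$$U=\lambda+(\nabla g^tB^{-1}\nabla g)^{-1}g, \tag{1.8}$$

$$U=\lambda+(\nabla g^tB^{-1}\nabla g)^{-1}\big(g-\nabla g^tB^{-1}\nabla_xL(x,\lambda,c)\big). \tag{1.9}$$

They are called the *Hestenes-Powell*, *projection*, *Buys* and *Newton* updates. Only the first makes sense for dependent constraint gradients. It is also the cheapest: with BFGS in inverse form an iteration costs two gradients of $L$ and $O(n^2)$ operations, and no linear system is solved.

We first review the earlier work and then describe our results.

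Tapia [20] and Glad [11] analyzed the DMM for particular multiplier updates by means of the theory of Broyden, Dennis and Moré [3], and Byrd [4] studied the version with Newton steps. The update (1.9) gives successive quadratic programming, for which Boggs, Tolle and Wang [2] characterized q-superlinear convergence in $x$. Han [13] obtained superlinear convergence for a related method whose multipliers come from quadratic programs.

The general theory is due to Fontecilla, Steihaug and Tapia [10]. Their Theorems 3.1 and 3.2 give local linear convergence when $U$ is *$x$-dominated* or *weakly $x$-dominated*. They assume that $\nabla g(x_*)$ has full rank, that $c$ is constant, and that $B_0$ is close to the Hessian of $L$ at the solution. For (1.6)-(1.8) they obtain a linear rate when $c$ is sufficiently large.

More is known when the subproblems are solved accurately. Under the rank assumption, Bertsekas [1] gives the penalty threshold and the convergence factor of the exact method, and its superlinear convergence as $c_k\to\infty$. Fernández and Solodov [7] removed the constraint qualification, and Izmailov, Kurennoy and Solodov [15] weakened second order sufficiency to noncriticality. Later Fernández and Solodov [8] showed that two Newtonian inner iterations, each solving a linear system, suffice for superlinear convergence. The quasi-Newton method of Fernández [6] needs no constraint qualification, but it solves a stabilized quadratic subproblem at every step.

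Among recent papers, Liu, Deng, Wang and Wen [17] prove complexity bounds for a method with one Gauss-Newton-type step per Hestenes-Powell update. Jin and Yu [16] give explicit superlinear rates for BFGS on convex problems with independent linear constraints and a feasible starting point. We know of no earlier superlinear result for one secant step per Hestenes-Powell update, even with independent constraints and an exact initial matrix.

Section 2 contains our assumptions, a lemma on secant updates that follow an increasing sequence of Hessians, and the definition of a residual-dominated update. Throughout, apart from Corollary 5.3, the Hessian of $L(\cdot,\lambda_*,c_0)$ at $x_*$ is assumed positive definite, and $c_k$ is nondecreasing and subexponential with bounded ratios.

In Section 3 we prove local convergence for residual-dominated updates with no rank assumption and with any positive definite $B_0$ (Theorem 3.1). For constant $c$ and Lipschitz updates that do not involve $B$, the hypothesis is also necessary, and diagonalization does not change the worst-case convergence factor (Theorem 3.2).

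In Section 4 we apply the theory to (1.6)-(1.9), assuming full rank for the last three. For constant $c$, the Hestenes-Powell and projection updates have the same exact threshold, and the Buys update is two-step q-superlinear.

In Section 5 we prove that the Hestenes-Powell update gives r-superlinear convergence when $c_k\to\infty$ (Theorem 5.1). An example shows that the rate is sharp for $c_k$ of order $k^p$ with $p<1/3$, and that geometric growth can destroy superlinear convergence. For larger $p$ we have not determined the best exponent; it lies between $1/3$ and $\min(p,1/2)$.

In two respects [10] remains more general. It allows any Hessian update of bounded deterioration at a nonsingular Hessian, and its estimates are q-linear from the first step. Neither feature can survive when $B_0$ is arbitrary. For instance, the rule $B_k\equiv B_0$ is of bounded deterioration and diverges when $B_0$ is too small.

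## 2. Preliminaries

Let $(x_*,\lambda_*)$ satisfy $g(x_*)=0$ and $\nabla_xl(x_*,\lambda_*)=0$. We write

$$N=\nabla g(x_*),\quad A_*=\nabla_x^2l(x_*,\lambda_*),\quad A^c=A_*+cNN^t,\quad A_k=A^{c_k},\quad \gamma_k=1+c_k.$$

The rank of $N$ is arbitrary, and the multipliers at $x_*$ form the affine set $\Lambda=\lambda_*+\operatorname{null}(N)$. Unless otherwise stated we assume the following.

**A1.** The second derivatives of $f$ and $g$ are Lipschitz continuous on a closed ball $D$ centered at $x_*$.

**A2.** $0\le c_0\le c_1\le\cdots$, the ratios $\gamma_{k+1}/\gamma_k$ are bounded, and $\log\gamma_k=o(k)$.

**A3.** $A^{c_0}$ is positive definite.

Constant and polynomially growing sequences satisfy A2. Under the second order sufficiency condition, A3 holds for all large $c_0$ (Lemma 1.25 of [1]).

The $l_2$ norm is $|\cdot|$, and $|u|_G=(u^tGu)^{1/2}$ for positive semidefinite $G$. The symbol $\preceq$ is the semidefinite order. The letter $K$ denotes positive constants that do not depend on the iteration index and may change from line to line. We put $\|u\|_k=|u|_{A_k}$ and $\|u\|_k^*=|u|_{A_k^{-1}}$, and measure errors by

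$$X_k(x)=\|x-x_*\|_k,\qquad M_k(\lambda)=\|N(\lambda-\lambda_*)\|_k^*,\qquad R_k(x,\lambda)=\|\nabla_xL(x,\lambda,c_k)\|_k^*,$$

and $E_k=X_k+M_k$. Along a run of the DMM, omitted arguments are $(x_k,\lambda_k)$, and $v_k=\nabla_xL(x_k,\lambda_k,c_k)$. Finally,

$$\Omega_k(\epsilon)=\{(x,\lambda):\ \gamma_k|x-x_*|\le\epsilon,\ |\lambda-\lambda_*|\le\epsilon\}.$$

**LEMMA 2.1.** *There are numbers $\nu_i$ such that, for every $c\ge c_0$, the nonzero eigenvalues of $S_c=N^t(A^c)^{-1}N$ are $1/(c+\nu_i)$. Moreover,*

$$K^{-1}\operatorname{dist}(\lambda,\Lambda)\le\gamma_k^{1/2}M_k(\lambda)\le K\operatorname{dist}(\lambda,\Lambda), \tag{2.1}$$

$$|A_k^{-1}N|\le K\gamma_k^{-1},\qquad \|Nw\|_k^*\le K\gamma_k^{-1/2}|w|,\qquad |N^tu|\le K\gamma_k^{-1/2}\|u\|_k, \tag{2.2}$$

$$K^{-1}I\preceq A_k\preceq K\gamma_kI,\qquad A_k\preceq A_{k+1}\preceq KA_k. \tag{2.3}$$

*Proof.* Since $A^c=A^{c_0}+(c-c_0)NN^t$, we have

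$$(A^c)^{-1}N=(A^{c_0})^{-1}N\big[I+(c-c_0)S_{c_0}\big]^{-1}.$$

The matrix $S_{c_0}$ is positive semidefinite with null space $\operatorname{null}(N)$. Write its positive eigenvalues as $1/(c_0+\nu_i)$. Then $S_c$ has the same eigenvectors, with eigenvalues $1/(c+\nu_i)$, and $(c+\nu_i)/(1+c)$ lies between positive constants.

As $(\|Nw\|_k^*)^2=w^tS_{c_k}w$, this gives (2.1) and the first two bounds in (2.2). The third is the dual of the second. It says that $\gamma_kNN^t\preceq KA_k$, which with A2 and A3 gives (2.3). $\square$

We shall need the quantity

$$\rho(c)=\max_i\frac{|\nu_i|}{c+\nu_i},$$

with $\rho(\infty)=0$, and $\rho\equiv0$ if $N=0$.

**LEMMA 2.2.** *For $x\in D$, $c\ge0$, and $\lambda,\lambda'$ within distance one of $\lambda_*$,*

$$|\nabla_x^2L(x,\lambda,c)-\nabla_x^2L(x_*,\lambda',c)|\le K\big[(1+c)|x-x_*|+|\lambda-\lambda'|\big], \tag{2.4}$$

$$|\nabla_xL(x,\lambda,c)-A^c(x-x_*)-N(\lambda-\lambda_*)|\le K\big[(1+c)|x-x_*|+|\lambda-\lambda_*|\big]|x-x_*|. \tag{2.5}$$

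*There is an $\epsilon>0$ such that, for all $k$, each of $X_k$, $M_k$, $R_k$ is at most twice the sum of the other two on $\Omega_k(\epsilon)$.*

*Proof.* Inequality (2.4) follows from A1, $g(x_*)=0$ and

$$\nabla_x^2L=\nabla^2f+\sum_i(\lambda_i+cg_i)\nabla^2g_i+c\nabla g\nabla g^t.$$

Integrating it and using $\nabla_xL(x_*,\lambda,c)=N(\lambda-\lambda_*)$ gives (2.5). On $\Omega_k(\epsilon)$ the remainder in (2.5) has $\|\cdot\|_k^*$ norm at most $K\epsilon X_k$, which is at most $X_k/2$ for small $\epsilon$. $\square$

The next lemma takes the place of bounded deterioration. That the convex Broyden class moves eigenvalues toward those of its target goes back to Fletcher [9]. Arbitrary initial matrices were treated by Griewank and Toint [12] and by Byrd and Nocedal [5], who introduced the trace and log-determinant potential. Rodomanov and Nesterov [19] used such potentials with averaged Hessians to obtain explicit rates.

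We apply the trace and the determinant separately to two matrices that enclose $B_k$. This lets the target increase without bound. It also gives (2.6d), an approximate form of the hereditary property of secant updates, which is responsible for the exponent $1/3$ in Section 5.

**LEMMA 2.3.** *Let $G_0,G_1,\dots$ be a finite or infinite sequence of positive definite matrices with $G_k\preceq(1+\delta_k)G_{k+1}$, where $\delta_k\ge0$ and $\sum\delta_k\le1$. Let $\beta^{-1}G_0\preceq B_0\preceq\beta G_0$. Given any vectors $s_k$, define $B_{k+1}$ by (1.5) with $y_k=G_ks_k$, and put $v_{k+1}=(G_k-B_k)s_k$. Then there are numbers $\omega_k\ge0$ such that, with $K$ depending only on $n$ and $\beta$,*

$$\sum_{j\le k}\omega_j\le K+\log\frac{\det G_k}{\det G_0}, \tag{2.6a}$$

$$K^{-1}\frac{\det G_0}{\det G_k}\,G_k\preceq B_{k+1}\preceq KG_k, \tag{2.6b}$$

$$|s_k|_{G_k}\le\exp(\omega_k)\,|B_ks_k|_{G_k^{-1}},\qquad |v_{k+1}|_{G_k^{-1}}\le K\omega_k^{1/2}|s_k|_{G_k}, \tag{2.6c}$$

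$$|s_{k+2}^tv_{k+1}|\le K(\omega_k+\omega_{k+1}+\omega_{k+2})\,|s_k|_{G_k}|s_{k+2}|_{G_{k+2}}. \tag{2.6d}$$

*Proof.* Let $P_k=I-s_ky_k^t/y_k^ts_k$, or $P_k=I$ if $s_k=0$. For positive definite $B$ and $s_k\ne0$,

$$u^t\,\mathrm{BFGS}_k(B)\,u=\min_\theta|u+\theta s_k|_B^2+\frac{(y_k^tu)^2}{y_k^ts_k},\qquad u^t\,\mathrm{DFP}_k(B)\,u=|P_ku|_B^2+\frac{(y_k^tu)^2}{y_k^ts_k}.$$

Hence both updates preserve positive definiteness and the order $\preceq$. Also $\mathrm{BFGS}_k(B)\preceq\mathrm{DFP}_k(B)$ and $\mathrm{DFP}_k(B)=G_k+P_k^t(B-G_k)P_k$.

Define $C_0=\beta^{-1}G_0$, $W_0=(\beta-1)G_0$ and

$$C_{k+1}=(1+\delta_k)^{-1}\mathrm{BFGS}_k(C_k),\qquad W_{k+1}=P_k^tW_kP_k+\delta_kG_{k+1}.$$

We claim that $C_k\preceq G_k$ and $C_k\preceq B_k\preceq G_k+W_k$. If this holds for $k$, then

$$\mathrm{BFGS}_k(C_k)\preceq G_k,\qquad \mathrm{BFGS}_k(C_k)\preceq B_{k+1}\preceq G_k+P_k^tW_kP_k, \tag{2.7}$$

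and the claim for $k+1$ follows from $G_k\preceq(1+\delta_k)G_{k+1}$. Now put

$$a_k=\frac{s_k^tW_ks_k}{s_k^tG_ks_k},\qquad q_k=\frac{s_k^tC_ks_k}{s_k^tG_ks_k}\in(0,1],\qquad \omega_k=a_k-\log q_k,$$

with $a_k=0$ and $q_k=1$ if $s_k=0$.

Let $w_k=\operatorname{tr}(G_k^{-1}W_k)$. Since $P_kG_k^{-1}P_k^t=G_k^{-1}-s_ks_k^t/y_k^ts_k$ for $s_k\neq0$, we have $\operatorname{tr}(G_k^{-1}P_k^tW_kP_k)=w_k-a_k\ge0$. Thus $w_{k+1}\le(1+\delta_k)(w_k-a_k)+n\delta_k$, and by induction

$$n+w_k+\sum_{j<k}a_j\le\beta n\prod_{j<k}(1+\delta_j)\le3\beta n. \tag{2.8}$$

The determinant formula $\det\mathrm{BFGS}_k(C_k)=q_k^{-1}\det C_k$ and (2.7) give

$$\det G_k\ge\det\mathrm{BFGS}_k(C_k)\ge(3\beta)^{-n}\det G_0\prod_{j\le k}q_j^{-1}. \tag{2.9}$$

Inequalities (2.8), (2.9) and $a_k\le w_k$ prove (2.6a). The upper bound in (2.6b) follows from (2.7) and (2.8). The eigenvalues of $G_k^{-1}\mathrm{BFGS}_k(C_k)$ are at most one, so each is at least their product. The lower bound therefore follows from (2.7) and (2.9). The first part of (2.6c) follows from

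$$q_k|s_k|_{G_k}^2\le s_k^tB_ks_k\le|s_k|_{G_k}|B_ks_k|_{G_k^{-1}}.$$

Next let $\Delta_k=G_k-C_k+W_k$. Then $-\Delta_k\preceq B_k-G_k\preceq\Delta_k\preceq KG_k$ and

$$|s_k|_{\Delta_k}^2=(1-q_k+a_k)|s_k|_{G_k}^2\le\omega_k|s_k|_{G_k}^2. \tag{2.10}$$

A symmetric $F$ with $-\Delta\preceq F\preceq\Delta$ satisfies $|u^tFs|\le|u|_\Delta|s|_\Delta$. Hence, for every $u$,

$$|u^tv_{k+1}|\le\omega_k^{1/2}|s_k|_{G_k}|u|_{\Delta_k}, \tag{2.11}$$

which gives the second part of (2.6c).

Finally,

$$(1+\delta_k)(G_{k+1}-C_{k+1})\succeq G_k-\mathrm{DFP}_k(C_k)=P_k^t(G_k-C_k)P_k,$$

so $P_k^t\Delta_kP_k\preceq2\Delta_{k+1}$. The vector $u-P_ku$ is a multiple of $s_k$ whose $G_k$-norm is at most $|u|_{G_k}$. By (2.10) and the triangle inequality,

$$|u|_{\Delta_k}\le\sqrt2\,|u|_{\Delta_{k+1}}+\omega_k^{1/2}|u|_{G_k}.$$

Apply this at $k$ and at $k+1$ with $u=s_{k+2}$, and then use (2.10) at $k+2$. We obtain

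$$|s_{k+2}|_{\Delta_k}\le2\big(\omega_k^{1/2}+\omega_{k+1}^{1/2}+\omega_{k+2}^{1/2}\big)|s_{k+2}|_{G_{k+2}}.$$

Together with (2.11) this proves (2.6d). $\square$

Our condition on $U$ asks that the multiplier error contract, apart from a multiple of the residuals left by not minimizing $L$. This multiple need not be small. Let $\mathcal B_k(\beta)$ be the set of symmetric positive definite $B$ with $|B|\le\beta\gamma_k^n$ and $|B^{-1}|\le\beta\gamma_k^n$. For constant $c$ these sets simply exhaust the compact sets of positive definite matrices.

**DEFINITION 2.4.** *The update $U$ is residual-dominated with constant $\phi\in(0,1)$ if for each $\beta$ there are $\epsilon>0$, $K>0$ and functions $d_k$ with*

$$K^{-1}M_k(\lambda)\le d_k(\lambda)\le KM_k(\lambda)\qquad\text{for }|\lambda-\lambda_*|\le\epsilon$$

*such that the following holds. For all $k$, all $(x,\lambda)\in\Omega_k(\epsilon)$ and all $B\in\mathcal B_k(\beta)$, the points*

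$$\lambda_+=U(x,\lambda,B,c_k),\qquad x_+=x-B^{-1}\nabla_xL(x,\lambda_+,c_{k+1})$$

*satisfy*

$$|\lambda_+-\lambda|\le K\gamma_k^{1/2}E_k(x,\lambda) \tag{2.12a}$$

*and, whenever $(x_+,\lambda_+)\in\Omega_{k+1}(\epsilon)$,*

$$d_{k+1}(\lambda_+)\le\phi\,d_k(\lambda)+K\big[R_k(x,\lambda)+R_{k+1}(x_+,\lambda_+)\big]. \tag{2.12b}$$

## 3. Local convergence

The first theorem of this section gives convergence, and the second shows when its hypothesis is necessary.

**THEOREM 3.1.** *Assume A1-A3, and let $U$ be residual-dominated with constant $\phi$. Let $r\in(\phi,1)$ and let $B_0$ be any symmetric positive definite matrix. There are $\epsilon>0$ and $C>0$ such that, for $|x_0-x_*|\le\epsilon$, $|\lambda_0-\lambda_*|\le\epsilon$ and any $\tau_k\in[0,1]$, the DMM (1.2)-(1.5) is well defined and, for some $\lambda_\infty\in\Lambda$ and all $k$,*

$$|x_k-x_*|+|\lambda_k-\lambda_\infty|\le Cr^k\big[|x_0-x_*|+\operatorname{dist}(\lambda_0,\Lambda)\big]. \tag{3.1}$$

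*The same $\epsilon$ and $C$ serve for all $B_0$ in a compact set of positive definite matrices. Furthermore, there are $\omega_k\ge0$ with*

$$\sum_{j\le k}\omega_j\le K(1+\log\gamma_k), \tag{3.2a}$$

$$\|s_k\|_{k+1}\le K\exp(\omega_k)E_k,\qquad R_{k+1}\le K\omega_k^{1/2}\|s_k\|_{k+1}, \tag{3.2b}$$

$$|s_{k+2}^tv_{k+1}|\le K(\omega_k+\omega_{k+1}+\omega_{k+2})\|s_k\|_{k+1}\|s_{k+2}\|_{k+3}. \tag{3.2c}$$

*If $\{c_k\}$ is bounded, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and $\omega_k\to0$.*

*Proof.* We shall apply Lemma 2.3 to matrices that satisfy

$$\tfrac12A_{j+1}\preceq G_j\preceq2A_{j+1}. \tag{3.3}$$

For such matrices the constants in that lemma depend only on the problem, $\{c_k\}$ and bounds for $|B_0|$ and $|B_0^{-1}|$. Also $\det G_j/\det G_0\le K\gamma_{j+1}^n$. So we can fix $\beta$ in advance such that $B_0\in\mathcal B_0(\beta)$, and such that (2.6b) and (3.3) imply $B_{j+1}\in\mathcal B_{j+1}(\beta)$. Let $\epsilon'$ be a radius that serves for this $\beta$ in Definition 2.4 and in Lemma 2.2.

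Put $\sigma_j=\gamma_j^{n+2}E_j$, and let $\eta>0$ be small. The constants below do not depend on $k$, $\eta$ or the starting point. Our induction hypothesis is that $(x_j,\lambda_j)\in\Omega_j(\epsilon')$ and $B_j\in\mathcal B_j(\beta)$ for $j\le k$, and that

$$|\lambda_0-\lambda_*|+\sum_{j\le k}\sigma_j\le\eta. \tag{3.4}$$

It holds for $k=0$ if $\epsilon$ is small.

Let $j\le k$. By (2.12a) and (3.4), $|\lambda_{j+1}-\lambda_*|\le K\eta$, so $(x_j,\lambda_{j+1})\in\Omega_{j+1}(\epsilon')$ for small $\eta$. Lemma 2.2, (2.2), (2.3) and (2.12a) give

$$\|B_js_j\|_{j+1}^*=R_{j+1}(x_j,\lambda_{j+1})\le2E_{j+1}(x_j,\lambda_{j+1})\le KE_j. \tag{3.5}$$

Hence $|s_j|\le K\gamma_j^{n+1/2}E_j$, and

$$|\lambda_{j+1}-\lambda_j|+\gamma_{j+1}\big(|x_j-x_*|+|x_{j+1}-x_*|\big)\le K\sigma_j. \tag{3.6}$$

In particular $(x_{k+1},\lambda_{k+1})\in\Omega_{k+1}(\epsilon')$. Define

$$G_j=\int_0^1\nabla_x^2L(x_j+\theta s_j,\lambda_{j+1},c_{j+1})\,d\theta.$$

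Then $y_j=G_js_j$ and $v_{j+1}=(G_j-B_j)s_j$. By (2.4) and (3.6), $|G_j-A_{j+1}|\le K\eta$, so (3.3) holds for small $\eta$.

For $j<k$, the same two inequalities show that $G_j$ is within $K\sigma_j$ of $\nabla_x^2L(x_*,\lambda_{j+1},c_{j+1})$, and that $G_{j+1}$ is within $K\sigma_{j+1}$ of $\nabla_x^2L(x_*,\lambda_{j+1},c_{j+2})$. The second Hessian exceeds the first by $(c_{j+2}-c_{j+1})NN^t\succeq0$. Therefore

$$G_j\preceq(1+\delta_j)G_{j+1},\qquad\delta_j=K(\sigma_j+\sigma_{j+1}),$$

and $\sum\delta_j\le1$ for small $\eta$. We now fix $\eta$. Lemma 2.3 applies to $G_0,\dots,G_k$. With (3.3) and (3.5) it gives $B_{k+1}\in\mathcal B_{k+1}(\beta)$, and it gives (3.2) for the steps $s_0,\dots,s_k$.

Let $K_1$ be the constant in (2.12b), and put $Y_j=d_j(\lambda_j)+(K_1/\phi)R_j$. By Lemma 2.2, $K^{-1}E_j\le Y_j\le KE_j$. From (2.12b) and (3.2b),

$$Y_{j+1}\le\phi Y_j+KR_{j+1}\le\big[\phi+K\omega_j^{1/2}\exp(\omega_j)\big]Y_j.$$

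Choose $r_1\in(\phi,r)$. Since $K\omega^{1/2}\le r_1-\phi+K'\omega$ for a suitable $K'$, the bracket is at most $r_1\exp(K\omega_j)$. By (3.2a),

$$E_j\le K\gamma_j^K\,r_1^j\,E_0,\qquad j\le k+1.$$

As $\log\gamma_j=o(j)$, it follows that $\sigma_j\le Kr^jE_0$ for $j\le k+1$. So (3.4) holds with $k+1$ in place of $k$, provided $\epsilon$ is below a bound that does not depend on $k$. This completes the induction.

By (3.6) the multipliers converge, and by (2.1) their limit lies in $\Lambda$. Summing (3.6) gives (3.1). The last statement follows from $B_k\in\mathcal B_k(\beta)$ and (3.2a). $\square$

Now let $c_k\equiv c$, and let $U=U(x,\lambda)$ be independent of $B$. By A3 and the implicit function theorem, $L(\cdot,\lambda,c)$ has a local minimizer $x(\lambda)$ near $x_*$, continuously differentiable for $\lambda$ near $\lambda_*$. It satisfies $x(\lambda)=x_*$ for $\lambda\in\Lambda$, and locally

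$$|x-x(\lambda)|\le K|\nabla_xL(x,\lambda,c)|. \tag{3.7}$$

The multiplier method with exact minimization iterates the map $T(\lambda)=U(x(\lambda),\lambda)$.

**THEOREM 3.2.** *Assume A1 and A3 with $c_k\equiv c$. Let $U(x,\lambda)$ be Lipschitz continuous near $(x_*,\lambda_*)$, with $U(x_*,\lambda)=\lambda$ for $\lambda\in\Lambda$ near $\lambda_*$. For $\phi\in[0,1)$ the following are equivalent.*

*(i) For each $r\in(\phi,1)$, $U$ is residual-dominated with constant $r$.*

*(ii) For each $r\in(\phi,1)$ and each positive definite $B_0$, an estimate (3.1) holds for all starting points near $(x_*,\lambda_*)$ and all choices of $\{\tau_k\}$.*

*(iii) The same is true for $B_0=A^c$ and one choice of $\{\tau_k\}$.*

*(iv) For each $r\in(\phi,1)$ there is an integer $p\ge1$ such that $\operatorname{dist}(T^p\lambda,\Lambda)\le r^p\operatorname{dist}(\lambda,\Lambda)$ for all $\lambda$ near $\lambda_*$.*

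*Proof.* Theorem 3.1 shows that (i) implies (ii), and (ii) contains (iii).

Assume (iii), and let $\phi<r'<r$. Start the DMM at $\lambda_0=\lambda$, $x_0=x(\lambda)$, $B_0=A^c$, and write $\ell=\operatorname{dist}(\lambda,\Lambda)$. Then $v_0=0$ and $|x_0-x_*|\le K\ell$. By (3.1) with $r'$, we have $|s_k|\le K\ell$ for all $k$. We can also fix $p$, independent of $\lambda$, such that $\operatorname{dist}(\lambda_p,\Lambda)\le\frac12r^p\ell$.

Let $\lambda\to\lambda_*$. For $k\le p$, (3.1) gives $(x_k,\lambda_k)\to(x_*,\lambda_*)$, so the averaged Hessians $G_k$ tend to $A^c$. The update (1.5) is continuous in $(B_k,G_k)$, uniformly in $\tau_k$ and the direction of $s_k$, and it leaves $B_k$ unchanged when $B_k=G_k$. By induction $B_k\to A^c$. Hence $v_{k+1}=(G_k-B_k)s_k=o(\ell)$, and (3.7) gives $\lambda_{k+1}-T\lambda_k=o(\ell)$ for $k<p$. Since $T$ is Lipschitz, $\lambda_p-T^p\lambda=o(\ell)$. This proves (iv).

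Assume (iv). We use the familiar Lyapunov function

$$d(\lambda)=\sum_{i=0}^{p-1}r^{-i}\operatorname{dist}(T^i\lambda,\Lambda).$$

Near $\lambda_*$ it is Lipschitz and vanishes on $\Lambda$, so it lies between $\operatorname{dist}(\lambda,\Lambda)$ and a multiple of this distance. Moreover,

$$d(T\lambda)=r\big[d(\lambda)-\operatorname{dist}(\lambda,\Lambda)+r^{-p}\operatorname{dist}(T^p\lambda,\Lambda)\big]\le r\,d(\lambda).$$

By (3.7), $d(U(x,\lambda))\le r\,d(\lambda)+K|\nabla_xL(x,\lambda,c)|$, which is (2.12b). Comparing $U(x,\lambda)$ with $U(x_*,\hat\lambda)=\hat\lambda$, where $\hat\lambda$ is the point of $\Lambda$ nearest to $\lambda$, gives (2.12a). $\square$

## 4. Application to the standard multiplier updates

We begin by relating Definition 2.4 to the $x$-dominance of [10]. In the proofs of this section $e=x-x_*$, $\mu=\lambda-\lambda_*$ and $v=\nabla_xL(x,\lambda,c_k)$.

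**PROPOSITION 4.1.** *Let $N$ have full column rank and let $c_k\equiv c$. Suppose that $\phi<1$ and that, for each compact set of positive definite $B$, the inequality*

$$|(A^c)^{-1}N(\lambda_+-\lambda_*)|\le\phi\,|x-x_*|$$

*holds on a neighborhood of $(x_*,\lambda_*)$. Then $U$ is residual-dominated with every constant $r\in(\phi,1)$. The runs of Theorem 3.1 satisfy $|x_{k+1}-x_*|\le r|x_k-x_*|$ for all large $k$.*

*Proof.* Condition (2.12a) follows from the rank assumption. Let $d(\lambda)=|(A^c)^{-1}N\mu|$. On $\Omega_k(\epsilon)$, (2.5) gives $(1-K\epsilon)|e|\le d(\lambda)+KR_k$, and (2.12b) follows for small $\epsilon$.

Along a run the same inequality gives $(1-o(1))|x_{k+1}-x_*|\le\phi|x_k-x_*|+KR_{k+1}$. By (3.2b), $R_{k+1}=o(|s_k|)$, and the last assertion follows. $\square$

**PROPOSITION 4.2.** *Let $c_\infty=\lim c_k\le\infty$ and suppose that $\rho(c_\infty)<1$. Then the Hestenes-Powell update is residual-dominated with every constant $\phi\in(\rho(c_\infty),1)$. So is the projection update, if $N$ has full column rank.*

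*When $c_k\equiv c$ and $B_0=A^c$, neither update satisfies (3.1) for all nearby starting points with any $r<\min(\rho(c),1)$. If $N\ne0$, then $\rho(c)<1$ exactly when $c>0$ and $A^{c/2}$ is positive definite.*

*Proof.* Let $(x,\lambda)\in\Omega_k(\epsilon)$, and drop the index $k$ from $c$, $\gamma$, $A$, $M$ and $R$. We have $g(x)=N^te+O(|e|^2)$, so (2.2) gives (2.12a) for the update (1.6).

By (2.5), $e=A^{-1}(v-N\mu-\xi)$ with $|\xi|\le K\epsilon|e|$. Since $c|N^tA^{-1}|\le K$ and $c|e|\le\epsilon$,

$$\lambda_+-\lambda_*=(I-cS_c)\mu+cN^tA^{-1}v+\zeta,\qquad|\zeta|\le K\epsilon|e|.$$

We estimate the three terms in the seminorm $\|N\cdot\|_k^*=|\cdot|_{S_c}$. By Lemma 2.1 the first is at most $\rho(c)M$. By (2.2) the second is at most $KR$, and the third is at most $K\epsilon\gamma^{-1/2}|e|$. The formula for $e$, with (2.1) and (2.2), gives $|e|\le K(R+\gamma^{-1/2}M)$ for small $\epsilon$. Since $M_{k+1}(\cdot)\le M_k(\cdot)$, we conclude that

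$$M_{k+1}(\lambda_+)\le\big[\rho(c_k)+K\epsilon/\gamma_k\big]M_k(\lambda)+KR_k(x,\lambda). \tag{4.1}$$

Choose $\epsilon$ so that $\rho(c_\infty)+K\epsilon<\phi$. Then (2.12b) holds with

$$d_k=M_k\prod_{j\ge k}\max\{1,(\rho(c_j)+K\epsilon)/\phi\},$$

and only finitely many of these factors differ from one.

The projection update can be written as

$$\lambda+cg-(\nabla g^t\nabla g)^{-1}\nabla g^tv.$$

The last term has norm at most $K\gamma^{1/2}R$. It therefore affects only the constant in (2.12a) and the coefficient of $R_k$ in (4.1).

For constant $c$, this identity shows that both updates have the same map $T(\lambda)=\lambda+cg(x(\lambda))$. Its derivative at $\lambda_*$ is $I-cS_c$. If (3.1) holds with some $r<1$, then statement (iv) of Theorem 3.2 holds with $\phi=r$. Letting $\lambda\to\lambda_*$ along eigenvectors of $S_c$ orthogonal to $\operatorname{null}(N)$ gives $\rho(c)\le r$.

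Finally, for $N\neq0$, the inequality $\rho(c)<1$ means that $c>0$ and that all eigenvalues of $\frac c2S_c$ are less than one. The latter is equivalent to positive definiteness of $A^c-\frac c2NN^t=A^{c/2}$. $\square$

The factor $\rho(c)$ and this threshold are those of the exact method in [1]. The proposition shows that they persist with one secant step per multiplier update and an arbitrary positive definite $B_0$.

**PROPOSITION 4.3.** *Let $N$ have full column rank and let $c_k\equiv c$. The Buys and Newton updates are residual-dominated with every constant $\phi\in(0,1)$. With the Buys update, the runs of Theorem 3.1 converge two-step q-superlinearly in $(x,\lambda)$.*

*Proof.* Let $B$ range over a compact set of positive definite matrices, and write $E=E_k(x,\lambda)$ and $s=x_+-x$. For both updates $|\lambda_+-\lambda_*|+|s|\le KE$, which gives (2.12a).

From $s=-B^{-1}(v+\nabla g\,(\lambda_+-\lambda))$ we find that $g+\nabla g^ts$ equals $-\nabla g^tB^{-1}v$ for (1.8) and zero for (1.9). In either case

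$$|N^t(x_+-x_*)|\le K\big(R_k(x,\lambda)+E^2\big).$$

Now apply (2.5) at $(x_+,\lambda_+)$ and multiply by $N^t(A^c)^{-1}$. Since $S_c$ is nonsingular,

$$|\lambda_+-\lambda_*|\le K\big[R_k(x,\lambda)+R_{k+1}(x_+,\lambda_+)+E^2\big].$$

On $\Omega_k(\epsilon)$ we have $E^2\le K\epsilon(M_k+R_k)$. So (2.12b) holds with $d_k=M_k$ and any $\phi$.

Along a run, Lemma 2.2 now gives $E_{k+1}\le K(R_k+R_{k+1}+E_k^2)$, while (3.2b) gives $R_{k+1}=o(E_k)$. Hence $E_{k+1}\le KE_k$ and $E_{k+2}=o(E_k)$. $\square$

The estimates in [10] suggested that the Hestenes-Powell update needs a much larger $c$ than the projection update, and that the Buys update behaves like the latter. For the convex Broyden class we find instead that the first two have the same threshold, while the Buys update needs nothing beyond A3.

## 5. Superlinear convergence

In this section $U$ is the Hestenes-Powell update and $c_k$ is allowed to tend to infinity. The matrix $B_k$ is not corrected when the penalty parameter changes; it learns of the change only through (1.4).

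**THEOREM 5.1.** *Assume A1-A3 and $c_k\to\infty$. Let $U$ be given by (1.6), and let $B_0$ be any symmetric positive definite matrix. Every run of the DMM that starts sufficiently near $(x_*,\lambda_*)$ converges r-superlinearly to a point $(x_*,\lambda_\infty)$ with $\lambda_\infty\in\Lambda$. More precisely, there is a constant $C$, which may depend on the run, such that for $k\ge2$*

$$|x_k-x_*|+\operatorname{dist}(\lambda_k,\Lambda)\le(C\alpha_k)^{k/3},\qquad \alpha_k=\frac1k\Big(\log\gamma_k+\sum_{j=0}^k\gamma_j^{-3}\Big). \tag{5.1}$$

*Proof.* Theorem 3.1 applies by Proposition 4.2. In this proof $K$ may depend on the run.

The limit $\lambda_\infty$ is close to $\lambda_*$, so $\nabla_x^2L(x_*,\lambda_\infty,c_k)$ lies between $\frac12A_k$ and $2A_k$. Replacing $\lambda_*$ by $\lambda_\infty$ leaves $N$ and $\Lambda$ unchanged, and it changes our norms by bounded factors. We may therefore assume that $\lambda_\infty=\lambda_*$. We retain (3.2), the equivalence of $E_k$ with both $M_k+R_k$ and $X_k+R_k$, and the following consequence of (4.1):

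$$E_{k+1}\le K\big(\gamma_k^{-1}E_k+R_k+R_{k+1}\big). \tag{5.2}$$

Write $e_k=x_k-x_*$ and $\mu_k=\lambda_k-\lambda_*$. For the update (1.6) we have $v_k=\nabla_xl(x_k,\lambda_{k+1})$. Applying (2.5) with $c=c_k$ and with $c=0$ gives two expansions,

$$v_k=A_ke_k+N\mu_k+\xi_k=A_*e_k+N\mu_{k+1}+\xi_k',\qquad|\xi_k|+|\xi_k'|\le K\gamma_k^{-3}E_k. \tag{5.3}$$

The bound holds because $e_k$ and $\mu_k$ decay geometrically while $\log\gamma_k=o(k)$.

For $z\in\operatorname{null}(N^t)$ we have $z^tA_j=z^tA_*$. So the $A_j$-orthogonal complement $\mathcal W$ of $\operatorname{null}(N^t)$ does not depend on $j$, and $z^tA_*w=0$ for $w\in\mathcal W$. Write $e_k=z_k+w_k$ with $z_k\in\operatorname{null}(N^t)$ and $w_k\in\mathcal W$.

Since $N^t$ is one-to-one on $\mathcal W$, (2.2) bounds $w_k$. The identity $\|z_k\|_k^2=z_k^t(v_k-\xi_k)$ bounds $z_k$. Thus

$$|w_k|\le K\gamma_k^{-1/2}E_k,\qquad\|z_k\|_k\le R_k+K\gamma_k^{-3}E_k. \tag{5.4}$$

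Using the first expansion in (5.3) at $k$ and the second at $k-1$, we obtain

$$X_k^2=e_k^t(v_k-\xi_k)-w_k^tN\mu_k=e_k^t(v_k-\xi_k)+w_k^tA_*w_{k-1}+w_k^t\xi_{k-1}'-w_k^tv_{k-1}.$$

In the last term substitute $w_k=e_{k+1}-s_k-z_k$. Since $E_k^2\le K(X_k^2+E_kR_k)$, it follows that

$$E_k^2\le K\Big[E_kR_k+\gamma_k^{-1}E_k(E_k+E_{k-1})+|s_k^tv_{k-1}|+\big(E_{k+1}+\|z_k\|_k\big)R_{k-1}\Big]. \tag{5.5}$$

For $k\ge2$ let

$$h=h_k=\omega_{k-2}+\omega_{k-1}+\omega_k+\gamma_k^{-3},$$

and write $a\lesssim b$ for $a\le K\exp(Kh)\,b$. Then $\gamma_k^{-1}\le h^{1/3}$, and a higher power of $h$ is $\lesssim$ a lower one. From (3.2b) and (3.2c),

$$R_{j+1}\lesssim h^{1/2}E_j\quad(k-2\le j\le k),\qquad|s_k^tv_{k-1}|\lesssim hE_kE_{k-2}.$$

From (5.2) and (5.4) we then get

$$E_k\lesssim E_{k-1},\qquad E_{k+1}+\|z_k\|_k\lesssim h^{1/3}E_k+h^{1/2}E_{k-1}.$$

Substitution in (5.5) yields

$$E_k^2\lesssim E_k\big(h^{1/3}E_{k-1}+h^{2/3}E_{k-2}\big)+hE_{k-1}E_{k-2}.$$

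The last term is at most the square of the expression in parentheses. Solving the quadratic inequality, we arrive at

$$E_k\le K\exp(Kh_k)\big(h_k^{1/3}E_{k-1}+h_k^{2/3}E_{k-2}\big). \tag{5.6}$$

Now fix $k$, and put $a=\alpha_k^{1/3}$ and $Y_j=E_j+aE_{j-1}$. By A2 and $c_k\to\infty$ we have $\alpha_k\to0$, so $a$ is bounded. For $2\le j\le k$, (5.6) gives

$$Y_j\le K\exp(Kh_j)\big(a+h_j^{1/3}+h_j^{2/3}/a\big)Y_{j-1}\le Ka\exp(Kh_j/a^3)\,Y_{j-1}.$$

Here we used $1+\theta^{1/3}+\theta^{2/3}\le3\exp(\theta)$ with $\theta=h_j/a^3$. By (3.2a), $\sum_{j=2}^kh_j\le Kka^3$. Multiplying the inequalities gives

$$E_k\le(Ka)^{k-1}\exp(Kk)\,Y_1.$$

Since $1/a\le\gamma_0k^{1/3}$, this implies $E_k\le(Ka)^k$. By (2.1) and A2, (5.1) follows. By (2.12a), the differences $\lambda_{k+1}-\lambda_k$ also tend to zero r-superlinearly, and therefore so does $\lambda_k-\lambda_\infty$. $\square$

Evaluating $\alpha_k$ for polynomial growth gives the following.

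**COROLLARY 5.2.** *In Theorem 5.1 let $c_k=c_0+bk^p$ with $b,p>0$. Then for $k\ge2$*

$$|x_k-x_*|+\operatorname{dist}(\lambda_k,\Lambda)\le\begin{cases}(Ck^{-p})^k,&p<1/3,\\[2pt](C\log k/k)^{k/3},&p\ge1/3.\end{cases}$$

Assumption A3 requires a suitable $c_0$ to be known. A skipping test removes this requirement.

**COROLLARY 5.3.** *Replace A3 by the second order sufficiency condition: $z^tA_*z>0$ for all $z\ne0$ with $N^tz=0$. Modify (1.5) by setting $B_{k+1}=B_k$ whenever $y_k^ts_k\le|s_k|^2/\gamma_k$. Then the conclusions of Theorem 5.1 and Corollary 5.2 remain true.*

*Proof.* The smallest eigenvalue of $A_k$ is nondecreasing and eventually positive. So there is a $k_0$ with $A_{k_0}\succeq(4/\gamma_{k_0})I$.

Consider the steps $k<k_0$. While the iterates remain near $(x_*,\lambda_*)$ we have $|y_k|\le K|s_k|$, and every update that is performed has $y_k^ts_k\ge|s_k|^2/\gamma_{k_0}$. The update is a continuous function of $(B_k,s_k/|s_k|,y_k/|s_k|,\tau_k)$ with positive definite values. By induction, $B_0,\dots,B_{k_0}$ lie in a compact set of positive definite matrices that does not depend on the starting point, and each of these steps multiplies the distance to $(x_*,\lambda_*)$ by at most $K$.

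Thus Theorems 3.1 and 5.1 apply to the unmodified method started at index $k_0$, provided $(x_0,\lambda_0)$ is close enough to $(x_*,\lambda_*)$. By (3.3) that method has $y_k^ts_k\ge2|s_k|^2/\gamma_{k_0}$, so no further update with $s_k\neq0$ is skipped. The shift of the index changes only the constant in (5.1). $\square$

For example, the fixed choices $B_0=I$ and $c_k=k$ give local r-superlinear convergence at every pair $(x_*,\lambda_*)$ that satisfies A1 and second order sufficiency.

We close with an example that limits what can be improved. It does not require A2.

**PROPOSITION 5.4.** *Consider minimizing $-x^2/2$ subject to $x=0$, so that $x_*=\lambda_*=0$. Let $1<c_0\le c_1\le\cdots$, $B_0=c_0-1$, $\lambda_0>0$ and $x_0=-\lambda_0/(c_0-1)$. Then the DMM with the update (1.6) satisfies, for all $k$,*

$$|\lambda_{k+1}|\ge\frac{|\lambda_k|}{c_k-1},\qquad|\lambda_{k+2}|\ge\Big(\frac{c_{k+1}}{c_k}-1\Big)|\lambda_k|. \tag{5.7}$$

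*Proof.* Here $A_k=c_k-1$ and $v_k=A_kx_k+\lambda_k$. Put $b_k=c_k/A_k>1$ and $\delta_k=(c_{k+1}-c_k)/A_k\ge0$. If $B_k=A_k$, direct calculation gives

$$\lambda_{k+1}=-(b_k-1)\lambda_k+b_kv_k,$$

$$B_ks_k=(\delta_k+b_k)\lambda_k-(1+\delta_k+b_k)v_k,\qquad v_{k+1}=\delta_kB_ks_k.$$

Suppose also that $(-1)^k\lambda_k>0$ and $(-1)^kv_k\le0$, as is the case for $k=0$. Then there is no cancellation in these formulas. So $s_k\ne0$, the secant equation gives $B_{k+1}=A_{k+1}$, and the sign conditions hold for $k+1$. Consequently, for all $k$,

$$|\lambda_{k+1}|\ge(b_k-1)|\lambda_k|,\qquad|\lambda_{k+2}|\ge|v_{k+1}|\ge\delta_k|\lambda_k|,$$

which imply (5.7). $\square$

The starting point in this example can be arbitrarily near the solution, and $B_0$ is the exact Hessian. For $c_k=c_0+bk^p$, the first inequality in (5.7) gives $|\lambda_k|\ge(C^{-1}k^{-p})^k$. Hence Corollary 5.2 is sharp for $p<1/3$, up to the value of $C$. The second inequality gives $|\lambda_k|\ge(Ck)^{-k/2}$ for even $k$, so no choice of $p$ raises the exponent $1/3$ beyond $1/2$. It also shows that doubling the penalty parameter at every step can prevent convergence.

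**COROLLARY 5.5.** *Let $1<c_0\le c_1\le\cdots$, and suppose that $c_{k+1}/c_k$ has a limit, finite or infinite. The DMM with the Hestenes-Powell update is locally r-superlinearly convergent in $(x,\lambda)$, for every problem satisfying A1 and A3 and every positive definite $B_0$, if and only if*

$$c_k\to\infty\qquad\text{and}\qquad c_{k+1}/c_k\to1.$$

*Proof.* These two conditions imply A2, so they are sufficient by Theorem 5.1. If $\{c_k\}$ is bounded, or if the limit of the ratios exceeds one, then (5.7) gives $\limsup|\lambda_k|^{1/k}>0$. $\square$
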